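# A Short Proof of Weak Compactness of Sublevels under Subdifferential Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pérez-Aros and Thibault proved that, in a complete locally convex space, $f-x^*$ has relatively weakly compact sublevel sets for every $x^*$ in the algebraic interior of $\operatorname{dom}f^*$, under the following hypothesis: for some function $g$, the set $\operatorname{dom}g^*$ is nonempty, algebraically open, and contained in the ranges of both $\partial f$ and $\partial g$. We derive this directly from the classical theorem of James, applied once to the points $x/h(x)$, where $h$ is an affine perturbation of $\min\{f,g\}$. The same argument gives their companion theorems, including those for the Mackey topology.

*Keywords:* Conjugate function, subdifferential, sublevel, weak compactness, James' theorem.

*2010 Mathematics Subject Classification:* 46A25, 46A50.

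## 1. Introduction

Let $X$ be a real Hausdorff complete locally convex space, with dual $X^*$, bidual $X^{**}$ and canonical embedding $x\mapsto\widehat x$ of $X$ into $X^{**}$. This note concerns the following theorem of Pérez-Aros and Thibault.

**Theorem 1.1.** ([10, Theorem 3.4]) *Let $f,g:X\to\mathbb R\cup\{+\infty\}$. Assume that $\operatorname{dom}g^*$ is nonempty and algebraically open, and that*
$$(\partial f)^{-1}(x^*)\ne\emptyset\quad\text{and}\quad(\partial g)^{-1}(x^*)\ne\emptyset\qquad\text{for all }x^*\in\operatorname{dom}g^*.$$
*Let $x^*\in X^*$, $\gamma\in\mathbb R$ and $S:=\{x\in X: f(x)-\langle x^*,x\rangle\le\gamma\}$. Then the $w(X^{**},X^*)$ closure of $\widehat S$ lies in $\widehat X$. If $x^*\in(\operatorname{dom}f^*)^i$, then $S$ is relatively weakly compact.*

Neither convexity nor semicontinuity is assumed. Here $\operatorname{dom}f:=\{f<+\infty\}$, and $f$ is *proper* when this set is nonempty. The *conjugate* of $f$ is
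$$f^*(x^*):=\sup\{\langle x^*,x\rangle-f(x):x\in X\},$$
so $x^*\in\operatorname{dom}f^*$ exactly when $f-x^*$ is bounded below. The *subdifferential* is defined by declaring $x^*\in\partial f(x)$ when $f(x)$ is finite and $x$ minimizes $f-x^*$. With the convention that an attained minimum is finite,
$$(\partial f)^{-1}(x^*)\neq\emptyset\iff x^*\in\partial f(X)\iff f-x^*\text{ attains its minimum}.$$
The *algebraic interior* $K^i$ of $K\subset X^*$ consists of the $x^*$ such that, for each $u^*\in X^*$, one has $x^*+tu^*\in K$ for all small $t\ge0$. The set $K$ is *algebraically open* if $K=K^i$.

The only nonelementary result we use is James' theorem of 1964 for sets.

**Theorem 1.2.** ([5, Theorem 6]) *A nonempty bounded closed convex subset $W$ of the complete space $X$ is weakly compact if every $x^*\in X^*$ attains its supremum on $W$.*

Boundedness need not be checked, since attainment makes $W$ weakly bounded, hence bounded. Theorem 1.2 is also the basis of the original proof of Theorem 1.1. Any proof has to use it or reprove it, as one sees by taking for $f$ and $g$ the indicator function of $W$. What we simplify is the passage from sets to functions.

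For Banach spaces, with attainment for every $x^*\in X^*$, that passage was made by Saint Raymond [11] and shortened by Moors [6]. Banach space results with attainment on only part of $X^*$ are due to Delbaen and Orihuela [1, 2]. Farrell and Moors [4] and Moors [7] gave short proofs of such results, starting from a generalised James theorem.

The closest argument to ours is that of [9, Theorem 3.2], which adapts [6] to locally convex spaces. There a sum of two epigraphs is transformed by $(x,\alpha)\mapsto\alpha^{-1}(x,-1)$ and the origin is adjoined. James' theorem is then applied in $X\times\mathbb R$, after a case analysis and an intermediate value argument for a sum of conjugates. To reach Theorem 1.1, the paper [10] convexifies $f$, checks that a normalization of $g$ belongs to an auxiliary class $\mathcal E(K)$, and uses both directions of Moreau's duality between weak inf-compactness and Mackey continuity.

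Our purpose is to replace this chain by a direct argument. We keep Moors' idea of dividing by the value of the function and adjoining the origin, and we make three changes.

- We combine $f$ and $g$ by their pointwise minimum, so there is a single function to consider.
- We stay in $X$ and use only the points $x/h(x)$. Attainment then comes straight from the Fenchel inequality.
- We change the linear perturbation by cutting with a half-space, which removes convexification and Moreau's theorem.

The full proof of Theorem 1.1 consists of the two lemmas of Section 2 and the first proof of Section 3. The rest of the note shows that these lemmas also give the other theorems of [10], including the two it quotes from [9]. The statements are thus known, and our contribution is the proofs.

## 2. Preliminaries

The space $X$ remains a real Hausdorff complete locally convex space throughout. For $C\subset X$, let $\delta_C$ equal $0$ on $C$ and $+\infty$ elsewhere, and put
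$$\sigma_C(u^*):=\sup_{x\in C}\langle u^*,x\rangle,\qquad C^\circ:=\{u^*\in X^*:\sigma_C(u^*)\le1\}.$$
The Hausdorff topology $w(X^{**},X^*)$ induces the weak topology on $X$. Hence $\widehat C$ is $w(X^{**},X^*)$ closed whenever $C$ is weakly compact.

The first lemma contains the main step. For Theorem 1.1 one needs only $D=\{0\}$, in which case the condition $\sigma_D(u^*)<1$ below is automatic.

**Lemma 2.1.** *Let $h:X\to\mathbb R\cup\{+\infty\}$ be proper with $\inf h>0$, and let $D\subset X$ be weakly compact with $0\in D$. Assume that:*

(a) *for every $u^*\in X^*$ there is $t>0$ with $tu^*\in\operatorname{dom}h^*$;*

(b) *if $u^*\le h$ on $X$ and $\sigma_D(u^*)<1$, then $h-u^*$ attains its minimum and $su^*\in\operatorname{dom}h^*$ for some $s>1$.*

*Then the closed convex hull $W$ of $D\cup\{x/h(x):x\in\operatorname{dom}h\}$ is weakly compact, and all sublevel sets of $h$ are relatively weakly compact.*

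**Proof.** We show that each $u^*\in X^*$ attains its supremum on $W$. Put $q(x):=\langle u^*,x\rangle/h(x)$ for $x\in\operatorname{dom}h$, so that $\sigma_W(u^*)=\max\{\sigma_D(u^*),\sup q\}$. The definition of $h^*$ gives
$$h(x)\big(tq(x)-1\big)\le h^*(tu^*)\qquad\text{for all }x\in\operatorname{dom}h,\ t>0.\tag{1}$$
By (a) and $\inf h>0$, it follows that $\sup q<+\infty$.

If $\sup q\le\sigma_D(u^*)$, the supremum is attained on $D$. Otherwise $\sup q>\sigma_D(u^*)\ge0$, and after multiplying $u^*$ by a positive number we may assume that $\sup q=1$. Then $u^*\le h$ and $\sigma_D(u^*)<1$, so (b) applies.

Choose $x_n$ with $q(x_n)\to1$. As $sq(x_n)-1\to s-1>0$, inequality (1) with $t=s$ shows that the sequence $(h(x_n))$ is bounded. Therefore
$$h(x_n)-\langle u^*,x_n\rangle=h(x_n)\big(1-q(x_n)\big)\to0 .$$
The minimum of the nonnegative function $h-u^*$ is thus $0$. A minimizer $\bar x$ satisfies $q(\bar x)=1$, so $u^*$ attains its supremum on $W$ at $\bar x/h(\bar x)$.

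By Theorem 1.2, $W$ is weakly compact. Since $W$ is convex and contains $0$, we have $\{h\le\gamma\}\subset\gamma W$ for $\gamma>0$. The other sublevel sets are empty. $\square$

**Remark 2.2.** The link between maximizing a ratio and minimizing a difference is familiar from fractional programming, see Dinkelbach [3]. The number $s>1$ serves to keep $h$ bounded along a maximizing sequence of the ratio. It cannot be omitted, as $h=1+\|\cdot\|$ and $D=\{0\}$ show in a nonreflexive Banach space (compare [9, Example 3.13]).

The second lemma passes from one linear perturbation to the others.

**Lemma 2.3.** *Let $f:X\to\mathbb R\cup\{+\infty\}$ be proper, and suppose that for some $x_0^*\in X^*$ all sublevel sets of $f-x_0^*$ are relatively weakly compact. Let $S:=\{f-x^*\le\gamma\}$, where $x^*\in X^*$ and $\gamma\in\mathbb R$. Then the $w(X^{**},X^*)$ closure of $\widehat S$ lies in $\widehat X$. If $x^*\in(\operatorname{dom}f^*)^i$, or if $S$ is bounded, then $S$ is relatively weakly compact.*

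**Proof.** Put $v^*:=x^*-x_0^*$. For each real $r$, the set $S_r:=S\cap\{v^*<r\}$ is contained in $\{f-x_0^*\le\gamma+r\}$, so it is relatively weakly compact. A point $x^{**}$ in the closure of $\widehat S$ is in the closure of $\widehat{S_r}$ as soon as $r>\langle x^{**},v^*\rangle$. Hence it belongs to $\widehat X$.

For the last assertion it suffices to bound $v^*$ above on $S$, since then $S=S_r$ for large $r$. This is immediate if $S$ is bounded. If $x^*\in(\operatorname{dom}f^*)^i$, take $t>0$ with $x^*+tv^*\in\operatorname{dom}f^*$. Then $t\langle v^*,x\rangle\le f^*(x^*+tv^*)+\gamma$ for all $x\in S$. $\square$

## 3. Variational criteria for weak compactness

We begin with the main theorem.

**Proof of Theorem 1.1.** Fix $x_0^*\in\operatorname{dom}g^*$. Both $f-x_0^*$ and $g-x_0^*$ attain their minima, so there is a real $c$ for which
$$h:=\min\{f,g\}-x_0^*+c$$
has infimum $1$. If $h-u^*$ is bounded below, then so is $g-(x_0^*+u^*)$, that is, $x_0^*+u^*\in\operatorname{dom}g^*$. Conversely, if $x_0^*+u^*\in\operatorname{dom}g^*$, then $f-(x_0^*+u^*)$ and $g-(x_0^*+u^*)$ attain their minima, and hence so does $h-u^*$.

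Thus $\operatorname{dom}h^*=\operatorname{dom}g^*-x_0^*$ is algebraically open and contains $0$, and $h-u^*$ attains its minimum for every $u^*$ in this set. As $u^*\le h$ implies $u^*\in\operatorname{dom}h^*$, Lemma 2.1 applies with $D=\{0\}$. Since $h\le f-x_0^*+c$, the sublevel sets of $f-x_0^*$ are relatively weakly compact. Lemma 2.3 gives both conclusions. $\square$

The same choice of $h$ proves [9, Theorem 3.2], which is restated as [10, Theorem 1.1]. For $K\subset X^*$ with $0\in K$, write $K_\infty:=\{x^*:\lambda x^*\in K\text{ for all }\lambda\ge0\}$. Following [9], a function $\varphi:X\to\mathbb R\cup\{+\infty\}$ belongs to $\mathcal E(K)$ when:

(i) $\varphi^*(0)=0$;

(ii) $K_\infty\subset\operatorname{dom}\varphi^*\subset K$;

(iii) for each $x^*\in K\setminus K_\infty$, the finite values $\varphi^*(\eta x^*)$ with $\eta>0$ have supremum $+\infty$;

(iv) $\operatorname{dom}\varphi^*\subset\partial\varphi(X)$.

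Below, $\operatorname{Epi}g:=\{(x,\alpha)\in X\times\mathbb R:g(x)\le\alpha\}$ and $(g\Box\varphi)(x):=\inf_{y\in X}\big(g(y)+\varphi(x-y)\big)$.

**Theorem 3.1.** *Let $K\subset X^*$ satisfy $0\in K$ and $\mathbb R_+K=X^*$. Let $\varphi\in\mathcal E(K)$, and let $g:X\to\mathbb R\cup\{+\infty\}$ satisfy $K\subset\partial g(X)$. Then, for every real $\gamma$, the set $\{g\le\gamma\}$ is relatively weakly compact. So are the intersections of $\{(x,\alpha):\alpha\le\gamma\}$ with each of $\operatorname{Epi}g$, $\operatorname{Epi}g+\operatorname{Epi}\varphi$ and $\operatorname{Epi}(g\Box\varphi)$.*

**Proof.** The number $m:=\inf g$ is finite and $\inf\varphi=0$. Choose $c$ so that $h:=\min\{g,\varphi\}+c$ has infimum $1$. As in the preceding proof, $\operatorname{dom}h^*=\operatorname{dom}\varphi^*$, and $h-u^*$ attains its minimum for all $u^*$ in this set.

By (ii) and (iii), every element of $K$, and hence of $X^*$, has a positive multiple in $\operatorname{dom}\varphi^*$. Suppose that $u^*\in\operatorname{dom}\varphi^*$ but $su^*\notin\operatorname{dom}\varphi^*$ for all $s>1$. Then $u^*\in K\setminus K_\infty$ by (ii). By convexity of $\varphi^*$, the supremum in (iii) is at most $\max\{0,\varphi^*(u^*)\}$, a contradiction.

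So Lemma 2.1 applies with $D=\{0\}$, and both $g$ and $\varphi$ have relatively weakly compact sublevel sets. The first of the three intersections lies in $\{g\le\gamma\}\times[m,\gamma]$, and the other two lie in
$$\big(\{g\le\gamma+1\}+\{\varphi\le\gamma+1-m\}\big)\times[m,\gamma].$$
Both products are relatively weakly compact. $\square$

We turn to the Mackey topology of $X^*$. It has as a base at $0$ the polars of the nonempty weakly compact convex symmetric subsets of $X$. The earlier proofs construct a function whose conjugate blows up at the boundary of such a polar ([9, Lemma 3.5], [10, Lemma 3.2]). The set $D$ in Lemma 2.1 makes that construction unnecessary. The next statement is [10, Theorem 3.6].

**Theorem 3.2.** *Let $f:X\to\mathbb R\cup\{+\infty\}$ be such that $\partial f(X)$ has nonempty Mackey interior. Let $S:=\{f-x^*\le\gamma\}$, where $x^*\in X^*$ and $\gamma\in\mathbb R$. Then the $w(X^{**},X^*)$ closure of $\widehat S$ lies in $\widehat X$. If $x^*\in(\operatorname{dom}f^*)^i$, or if $S$ is bounded, then $S$ is relatively weakly compact.*

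**Proof.** Take $x_0^*$ and a weakly compact set $D\ni0$ with $x_0^*+D^\circ\subset\partial f(X)$. Choose $c$ so that $h:=f-x_0^*+c$ has infimum $1$. For $u^*\in D^\circ$ the function $h-u^*$ attains its minimum, so $D^\circ\subset\operatorname{dom}h^*$. Condition (a) holds because $\sigma_D$ is finite. Condition (b) holds because $\sigma_D(u^*)<1$ implies $su^*\in D^\circ$ for some $s>1$. Apply Lemmas 2.1 and 2.3. $\square$

Every Mackey open subset of $\partial f(X)$ lies in $(\operatorname{dom}f^*)^i$. Hence Theorem 3.2 contains [9, Theorem 3.9], which is restated as [10, Theorem 1.2]. It also gives [10, Theorem 3.1], whose Banach space case is in [2].

**Corollary 3.3.** *Let $C\subset X$ be nonempty, closed and convex. Suppose that every element of a nonempty Mackey open set $\Lambda\subset X^*$ attains its supremum on $C$. Then $\{x\in C:-\langle x^*,x\rangle\le\alpha\}$ is weakly compact for all $x^*\in\Lambda$ and $\alpha\in\mathbb R$, and $\widehat C$ is $w(X^{**},X^*)$ closed.*

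**Proof.** Apply Theorem 3.2 to $f=\delta_C$. The sets in the first assertion are weakly closed, hence weakly compact. Taking $x^*=0$ and $\gamma=0$ shows that the closure of $\widehat C$ lies in $\widehat X$. It equals $\widehat C$ because $C$ is weakly closed. $\square$

The last result of this section is the one-sided theorem [10, Theorem 3.3]. For Banach spaces, see [1, 2, 4].

**Theorem 3.4.** *Let $A\subset X$ be bounded, closed, convex and not weakly compact, and let $x^*\in X^*$ satisfy $\sigma_A(x^*)<0$. Let $B\subset X$ be nonempty and weakly compact, and let $\varepsilon>0$. Then some $z^*\in X^*$ with*
$$\sigma_A(z^*)<0\quad\text{and}\quad\sup_{x\in B}|\langle z^*-x^*,x\rangle|<\varepsilon\tag{2}$$
*does not attain its supremum on $A$.*

**Proof.** Suppose that every $z^*$ satisfying (2) attains its supremum on $A$. Put
$$m:=-\tfrac12\sigma_A(x^*),\qquad h:=\delta_A-x^*-m,\qquad D:=\{0\}\cup\varepsilon^{-1}\big(B\cup(-B)\big).$$
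Then $\inf h=m>0$, and $\operatorname{dom}h^*=X^*$ because $A$ is bounded. If $u^*\le h$ and $\sigma_D(u^*)<1$, then $z^*:=x^*+u^*$ has $\sigma_A(z^*)\le-m$ and satisfies (2). Hence $h-u^*$ attains its minimum, and Lemma 2.1 applies. As $h$ is bounded on $A$, the weakly closed set $A$ is weakly compact, a contradiction. $\square$

## 4. Subdifferentials of the conjugate

For $\varepsilon\ge0$ and $f^*(x^*)$ finite, $\partial_\varepsilon f^*(x^*)$ denotes the set of $x^{**}\in X^{**}$ such that
$$\langle x^{**},u^*\rangle\le f^*(x^*+u^*)-f^*(x^*)+\varepsilon\qquad\text{for all }u^*\in X^*.$$
It is empty when $f^*(x^*)$ is infinite, and $\partial f^*:=\partial_0f^*$. The following result is [10, Theorem 4.2], which extends a theorem of Moors and Tan [8]. It can be read off from the set $W$ of Lemma 2.1.

**Theorem 4.1.** *Let $f:X\to\mathbb R\cup\{+\infty\}$ be such that $\operatorname{dom}f^*$ is nonempty, algebraically open and contained in $\partial f(X)$. Then $\partial_\varepsilon f^*(x^*)\subset\widehat X$ for all $x^*\in X^*$ and $\varepsilon\ge0$.*

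**Proof.** Let $x^{**}\in\partial_\varepsilon f^*(x^*)$ and put $h:=f-x^*+f^*(x^*)+1$. Then $\inf h=1$ and
$$h^*(u^*)=f^*(x^*+u^*)-f^*(x^*)-1 .$$
This is the function $h$ from the proof of Theorem 1.1, with $g=f$ and $x_0^*=x^*$. So Lemma 2.1 applies with $D=\{0\}$ and yields the weakly compact set $W$.

If $u^*\in W^\circ$, then $u^*\le h$, that is, $h^*(u^*)\le0$. Consequently $\langle x^{**},u^*\rangle\le1+\varepsilon$ for all $u^*\in W^\circ$. The set $\widehat W$ is convex, $w(X^{**},X^*)$ closed and contains $0$, so it equals its bipolar. Therefore $x^{**}\in(1+\varepsilon)\widehat W\subset\widehat X$. $\square$

**Remark 4.2.** As in [10, Corollaries 3.5 and 3.7], the condition $x^*\in\partial f(X)$ in Theorems 1.1 and 3.2 may be replaced by $\widehat X\cap\partial f^*(x^*)\ne\emptyset$, and likewise for $g$. Indeed, put
$$f_0(x):=\sup_{u^*\in X^*}\big(\langle u^*,x\rangle-f^*(u^*)\big).$$
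Then $f_0\le f$ and $f_0^*=f^*$, and $\widehat x\in\partial f^*(x^*)$ implies that $x$ minimizes $f_0-x^*$. The proofs above, applied to $f_0$ and to the analogous function $g_0$, give an $x_0^*$ for which $f_0-x_0^*$ has relatively weakly compact sublevel sets. The same then holds for $f-x_0^*$, and Lemma 2.3 applies to $f$.

## References

[1] F. Delbaen, J. Orihuela: *Mackey constraints for James' compactness theorem and risk measures*, J. Math. Analysis Appl. 485 (2020), art. no. 123764.

[2] F. Delbaen, J. Orihuela: *On the range of the subdifferential in non reflexive Banach spaces*, J. Funct. Analysis 281 (2021), art. no. 108915.

[3] W. Dinkelbach: *On nonlinear fractional programming*, Management Science 13 (1967) 492–498.

[4] D. J. Farrell, W. B. Moors: *An application of the generalised James' weak compactness theorem*, J. Convex Analysis 28/3 (2021) 795–802.

[5] R. C. James: *Weakly compact sets*, Trans. Amer. Math. Soc. 113 (1964) 129–140.

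[6] W. B. Moors: *Weak compactness of sublevel sets*, Proc. Amer. Math. Soc. 145/8 (2017) 3377–3379.

[7] W. B. Moors: *An application of the generalised James' weak compactness theorem II*, J. Convex Analysis 29/4 (2022) 1161–1166.

[8] W. B. Moors, N. O. Tan: *An abstract variational theorem*, J. Convex Analysis 26/4 (2019) 1125–1144.

[9] P. Pérez-Aros, L. Thibault: *Weak compactness of sublevel sets in complete locally convex spaces*, J. Convex Analysis 26/3 (2019) 739–751.

[10] P. Pérez-Aros, L. Thibault: *More on connexions between subdifferential and weak compactness of sublevels*, J. Convex Analysis 30/1 (2023) 317–328.

[11] J. Saint Raymond: *Weak compactness and variational characterization of the convexity*, Mediterr. J. Math. 10/2 (2013) 927–940.
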